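\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\T}{^{\top}}
\newcommand{\inv}{^{-1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}_{\mathcal{E}}}

\title{A Short Proof of Entrywise Recovery for Sparse PCA\\ via Directional Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agterberg and Sulam (2022) bounded the $\ell_{2,\infty}$ error of sparse Principal Component Analysis (PCA) for subgaussian data and an arbitrary sparsistent algorithm. We give a short proof of their theorem that uses no perturbation expansion. The eigenvector equation yields one inequality for the error in a fixed direction, and we maximize it over directions twice, once before and once after taking moments. The only concentration inequality used is Bernstein's. The argument also removes the condition number from the bound and the incoherence condition from the hypotheses.
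\end{abstract}

\section{INTRODUCTION}

PCA estimates the span of the top $k$ eigenvectors of a covariance matrix $\Sigma\in\R^{p\times p}$ from $n$ observations. When $p$ is comparable to $n$ or larger, the sample eigenvectors can be inconsistent, and sparsity is a standard remedy \citep{JL09}. If only $s$ variables enter the top eigenvectors, then under suitable signal conditions they can be identified exactly with high probability \citep{GWL14,LV15}. A procedure that does so is called \emph{sparsistent}.

Classical perturbation theory \citep{DK70} measures the error of estimated eigenvectors in spectral or Frobenius norm. A more recent literature controls it row by row \citep{CTP19,AFWZ20,DS20}. For PCA refitted on the variables chosen by a sparsistent algorithm, \citet{AS22} obtained the row-wise rate
\begin{equation}\label{eq:AS}
\kappa^2\sqrt{\frac{k\log p}{n}}+\kappa^3\,\frac{s\log p}{n},
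\end{equation}
where $\kappa=\lambda_1/\lambda_k$ is the ratio of the first to the $k$th eigenvalue of $\Sigma$. Their proof passes through nine lemmas. It involves a contour integral, an infinite noncommutative matrix series, and a four-block decomposition of the sample covariance.

This paper proves their theorem from two short lemmas. The difficulty in the problem is that the lower part of the spectrum of $\Sigma$ mixes the rows of the error, and the maximum row norm behaves badly under such mixing. We therefore bound the moments of the error in every deterministic direction. Mixing only replaces one such direction by another, so the mixing term can be moved to the left side of the inequality and never has to be estimated.

Section~\ref{sec:setup} describes the estimator and Section~\ref{sec:main} states the results. Section~\ref{sec:disc} compares the argument with earlier ones and credits its ingredients. Section~\ref{sec:overview} states the two lemmas, and the appendices contain the complete proofs.

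\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the coordinate vectors, and $\|M\|_{2\to\infty}=\max_i\|e_i\T M\|$. The $d_1\times d_2$ matrices with orthonormal columns form the set $\mathbb{O}(d_1,d_2)$, and $\mathbb{O}(d)=\mathbb{O}(d,d)$. The semidefinite order is $\preccurlyeq$. Restrictions to an index set $J$ are written $M_{JJ}$ and $x[J]$. For a real random variable, $\|\zeta\|_{\psi_\alpha}=\inf\{t>0:\E\exp(|\zeta/t|^\alpha)\le2\}$. The symbol $\lesssim$ hides a constant depending only on the parameter $K$ of Assumption~\ref{a:random}.

For a random matrix $M$ and $q\ge1$, define the \emph{directional moment}
\[
N_q(M):=\sup_{\|v\|\le1}\big(\E\|v\T M\|^q\big)^{1/q},
\]
where $v$ ranges over deterministic vectors. Since $v\T FM=(F\T v)\T M$,
\begin{equation}\label{eq:ideal}
N_q(FM)\le\|F\|\,N_q(M)\qquad\text{for every deterministic matrix }F.
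\end{equation}

\section{SPARSE PCA AND SPARSISTENCY}\label{sec:setup}

Let $X_1,\dots,X_n\in\R^p$ be centered with covariance $\Sigma$, and put $\hat\Sigma=\frac1n\sum_iX_iX_i\T$. Let $\lambda_1\ge\dots\ge\lambda_p\ge0$ be the eigenvalues of $\Sigma$. Fix $1\le k<p$, and let the columns of $U\in\mathbb{O}(p,k)$ be eigenvectors for $\lambda_1,\dots,\lambda_k$. The rows of $U$ vanish outside a deterministic set $J$. We take $|J|=s$. All bounds below increase with $s$, so they also cover $|J|\le s$.

The estimator is that of \citet[Algorithm 1]{AS22}. A sparse PCA algorithm selects a set $\hat J$. One computes $k$ leading orthonormal eigenvectors of $\hat\Sigma_{\hat J\hat J}$, breaking ties by any measurable rule, and pads them with zeros to obtain $\tilde U\in\mathbb{O}(p,k)$. The same data are used in both steps.

\section{MAIN RESULTS}\label{sec:main}

We make three assumptions. The first is all that we require of the selection step.

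\begin{assumption}[Sparsistency]\label{a:sparse}
$\p(\hat J=J)\ge1-\delta$.
\end{assumption}

The second is a tail condition. It allows dependence among the coordinates of $Y_i$.

\begin{assumption}[Randomness]\label{a:random}
$X_i=\Sigma^{1/2}Y_i$, where $Y_1,\dots,Y_n$ are independent, $\E Y_iY_i\T=I$, and $\|x\T Y_i\|_{\psi_2}\le K$ for every unit vector $x$.
\end{assumption}

The third says only that the leading subspace is identifiable.

\begin{assumption}[Eigenvalues]\label{a:gap}
$\lambda_k>\lambda_{k+1}$. We write $\gamma:=1-\lambda_{k+1}/\lambda_k\in(0,1]$.
\end{assumption}

We align the two bases in the Frobenius-optimal way: if $U\T\tilde U=W_1DW_2\T$ is a singular value decomposition, then $W_*:=W_1W_2\T\in\mathbb{O}(k)$.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{a:sparse}, \ref{a:random} and \ref{a:gap}, with probability at least $1-\delta-p^{-2}$,
\[
\|\tilde U-UW_*\|_{2\to\infty}\lesssim\frac1\gamma\sqrt{\frac{k+\log p}{n}}+\frac{s+\log p}{\gamma^2\,n}.
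\]
\end{theorem}

This contains the main theorem of Agterberg and Sulam, with the same probability and the same $W_*$.

\begin{corollary}\label{cor:AS}
Suppose that Assumption~\ref{a:sparse} holds and that $2\lambda_{k+1}<\lambda_k$. Suppose also that $X_i=\Sigma^{1/2}Y_i$, where the coordinates $Y_{ij}$ are independent, have unit variance, and have $\psi_2$ norms bounded by an absolute constant. Then with probability at least $1-\delta-p^{-2}$,
\begin{equation}\label{eq:cor}
\|\tilde U-UW_*\|_{2\to\infty}\lesssim\sqrt{\frac{k\log p}{n}}+\frac{s\log p}{n}.
\end{equation}
In particular, the bound \eqref{eq:AS} of \citet[Theorem 1]{AS22} holds, and so does their more general Theorem 2.
\end{corollary}

The hypotheses of the corollary follow from Assumptions 2 and 3 and the second half of Assumption 4 in that paper. There the $\psi_2$ norms are normalized to one, whereas we allow any absolute constant.

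\section{DISCUSSION}\label{sec:disc}

Agterberg and Sulam suggested that the powers of $\kappa$ in \eqref{eq:AS} come from their method, and \eqref{eq:cor} confirms this. Their other hypotheses are not needed. These are the incoherence bound $\|U\|_{2\to\infty}\lesssim\sqrt{k/s}$, the growth conditions on $k$ and $s$, and the requirement that $\lambda_k-\lambda_{k+1}$ dominate $\lambda_1\sqrt{(s+\log p)/n}$.

We know of no second published proof of their theorem. The shortest route we can assemble from the literature is linearization. One identifies the first-order term of the empirical eigenspace, proves that the remainder is quadratic, and applies concentration to the first-order term. \citet[Lemma 2]{KL16} prove a suitable expansion for spectral projectors, using the Riesz integral, a Neumann series and a residue calculation. Their remainder depends on the spread $\lambda_1-\lambda_k$, and one must still pass from projectors to aligned bases. \citet[Lemma 2]{FWWZ19} and \citet[Proposition 1]{JW22} give expansions in Frobenius norm whose remainders grow with the rank. The recent preprint \citet{HO26} expands the aligned basis in a chart of the Grassmannian. On this route the work lies in the expansion theorem. The proof below omits that stage: it forms no resolvent and never solves for the first-order term.

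\citet[Theorem 3.1]{DS20} work directly in the $2\to\infty$ norm. They therefore need a notion of spectral separation adapted to that norm, and their general lower bound for it can lose the square root of the dimension. For $N_q$, inequality \eqref{eq:ideal} makes the ordinary eigengap sufficient.

The ingredients of our proof are known. Absorbing the lower spectrum into the left side is the classical argument of \citet{DK70}. Norms like $N_q$ are used in proofs of isotropic local laws for random matrices \citep{EKS19}. In particular, \citet{AK22} use them to treat all directions at once instead of tracking a family of test vectors. Whitening the perturbation is the idea behind relative perturbation theory \citep{I98,JW22}. The net argument is textbook material \citep{V18}, and the alignment step appears in \citet{CTP19} and \citet[Lemma 4]{AS22}. Our contribution is the observation that the Davis--Kahan argument, repeated in the norm $N_q$, already gives the entrywise theorem.

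\section{OVERVIEW OF THE PROOF OF THEOREM \ref{thm:main}}\label{sec:overview}

On the event $\hat J=J$, the estimator coincides with the one computed from the deterministic set $J$. By a union bound, it suffices to prove the theorem for the latter with failure probability $p^{-2}$. No conditioning on the selection event is involved. We discard the zero rows, so from now on $U,\tilde U\in\mathbb{O}(s,k)$. Rescaling the data does not change eigenvectors, so we also take $\lambda_k=1$. Define
\[
A:=\Sigma_{JJ},\qquad\hat A:=\hat\Sigma_{JJ},\qquad Q:=I-UU\T,\qquad B:=QA,\qquad Z:=Q\tilde U.
\]
The matrix $Z$ is the part of the estimate lying outside the true subspace. The columns of $U$ are eigenvectors of $A$ for $\lambda_1,\dots,\lambda_k$, so $Q$ commutes with $A$. If $U\T x=0$, then padding $x$ with zeros shows that $x\T Ax\le\lambda_{k+1}\|x\|^2$. Thus
\begin{equation}\label{eq:B}
0\preccurlyeq B\preccurlyeq(1-\gamma)I,\qquad QA^{1/2}=B^{1/2}=B^{1/2}Q.
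\end{equation}

Let $S\in\R^{p\times s}$ consist of the columns of $\Sigma^{1/2}$ indexed by $J$. Since $S\T S=A$, it has a polar decomposition $S=RA^{1/2}$ with $R\in\mathbb{O}(p,s)$, even if $A$ is singular. Then $X_i[J]=A^{1/2}R\T Y_i$, and so
\begin{equation}\label{eq:G}
\hat A=A^{1/2}(I+G)A^{1/2},\qquad G:=\frac1n\sum_{i=1}^nR\T Y_iY_i\T R-I.
\end{equation}

The first lemma says that $G$ is small on any fixed subspace of low dimension.

\begin{lemma}[Concentration on a Subspace]\label{lem:conc}
There is a constant $C_0\ge1$, depending only on $K$, such that for every deterministic $V\in\mathbb{O}(s,d)$ and every $q\ge1$ with $d+q\le n$,
\[
\big(\E\|V\T GV\|^q\big)^{1/q}\le C_0\sqrt{\frac{d+q}{n}}.
\]
\end{lemma}

The second lemma is deterministic. It is the eigenvector equation, tested against one vector.

\begin{lemma}[Error in One Direction]\label{lem:dir}
If $\|G\|\le\eta<1$, then for every $v\in\R^s$ with $\|v\|\le1$,
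\begin{equation}\label{eq:key}
(1-\eta)\|v\T Z\|\le\|v\T BZ\|+\|v\T B^{1/2}GU\|+\eta\|Z\|.
\end{equation}
\end{lemma}

We will have $\eta$ of order $\sqrt{(s+\log p)/n}$. Maximizing \eqref{eq:key} over $v$ gives $\|Z\|\lesssim\eta/\gamma$, so the last term of \eqref{eq:key} is of second order. We then return to \eqref{eq:key}, take moments, and only afterwards maximize over $v$. Both times the term containing $BZ$ is absorbed on the left, because $\|B\|\le1-\gamma$. The second time $v$ is deterministic, so the middle term involves $G$ only on a fixed subspace of dimension at most $k+1$. This is why the leading term of the bound contains $k$ in place of $s$.

\appendix

\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{thm:main}}

We keep the reductions and notation of Section~\ref{sec:overview}. Set
\[
q:=4\log p,\qquad\eta:=eC_0\sqrt{\frac{s+q}{n}},\qquad\mathcal{E}:=\{\|G\|\le\eta\}.
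\]
If $\eta>\gamma/4$, then $(s+\log p)/(\gamma^2n)\gtrsim1$, and the theorem holds because its left side is at most $2$. So assume $\eta\le\gamma/4$, which implies $s+q\le n$. Lemma~\ref{lem:conc} with $V=I$ and Markov's inequality give $\p(\mathcal{E}^c)\le e^{-q}$.

\paragraph{Maximizing before taking moments.}
On $\mathcal{E}$, the supremum of \eqref{eq:key} over $v$ and the bound \eqref{eq:B} give
\[
(1-\eta)\|Z\|\le(1-\gamma)\|Z\|+\eta+\eta\|Z\|.
\]
Since $\gamma-2\eta\ge\gamma/2$,
\begin{equation}\label{eq:spec}
\|Z\|\le2\eta/\gamma\qquad\text{on }\mathcal{E}.
\end{equation}

\paragraph{Maximizing after taking moments.}
Let $\phi:=N_q(Z\ind)\le1$. Multiply \eqref{eq:key} by $\ind$, insert \eqref{eq:spec} in the last term, and apply Minkowski's inequality in $L^q$. Then take the supremum over $v$. By \eqref{eq:ideal} and \eqref{eq:B},
\[
(1-\eta)\phi\le(1-\gamma)\phi+N_q(GU)+2\eta^2/\gamma.
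\]
For a deterministic $v$ with $\|v\|\le1$, let $V$ be an orthonormal basis for the span of $v$ and the columns of $U$. It has at most $\min(k+1,s)$ columns, and $\|v\T GU\|\le\|V\T GV\|$. Lemma~\ref{lem:conc} therefore gives $N_q(GU)\le C_0\sqrt{(k+1+q)/n}$. Since $\gamma-\eta\ge\gamma/2$,
\begin{equation}\label{eq:phi}
\phi\le\frac{2C_0}{\gamma}\sqrt{\frac{k+1+q}{n}}+\frac{4\eta^2}{\gamma^2}.
\end{equation}

\paragraph{Conclusion.}
By Markov's inequality, $\p(\|e_i\T Z\|\ind>e\phi)\le e^{-q}$ for each of the $s$ rows. Hence $\mathcal{E}$ holds and $\|Z\|_{2\to\infty}\le e\phi$, except with probability at most $(s+1)p^{-4}\le p^{-2}$.

Put $H:=U\T\tilde U$, so that $\tilde U=UH+Z$ and $H\T H=I-Z\T Z$. The singular values $\sigma_j$ of $H$ lie in $[0,1]$, and the definition of $W_*$ gives
\[
\|H-W_*\|=\max_j(1-\sigma_j)\le\max_j(1-\sigma_j^2)=\|Z\|^2.
\]
Since $\tilde U-UW_*=Z+U(H-W_*)$, on the event above we have
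\[
\|\tilde U-UW_*\|_{2\to\infty}\le\|Z\|_{2\to\infty}+\|Z\|^2\le e\phi+4\eta^2/\gamma^2.
\]
Substituting \eqref{eq:phi} and the values of $q$ and $\eta$ proves the theorem. \qed

\subsection{Proof of Corollary \ref{cor:AS}}

Because $\E X_i=0$, we may center $Y_i$ without changing $X_i$. Fact (a) of Appendix~\ref{app:back} then gives Assumption~\ref{a:random} with an absolute constant $K$. Also $\gamma>1/2$, and $m+\log p\le3m\log p$ for $m\ge1$ and $p\ge2$. Theorem~\ref{thm:main} now yields \eqref{eq:cor}.

As $\kappa\ge1$, the right side of \eqref{eq:cor} is at most \eqref{eq:AS}. It is also at most
\[
\kappa\sqrt{\frac{k\log p}{n}}+\frac{\kappa\lambda_1}{\lambda_k-\lambda_{k+1}}\,\frac{s\log p}{n},
\]
which is the last of the five nonnegative summands in the bound of \citet[Theorem 2]{AS22}. \qed

\section{Proofs of Intermediate Lemmas}

\subsection{Proof of Lemma \ref{lem:conc}}

Let $r:=d+q$ and $M:=V\T GV$. For a unit vector $x\in\R^d$, the vector $RVx$ is also a unit vector, and
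\[
x\T Mx=\frac1n\sum_{i=1}^n\big(\langle RVx,Y_i\rangle^2-1\big).
\]
The summands are independent and centered, with $\psi_1$ norm $\lesssim1$ by fact (a). Since $r\le n$, fact (b) gives $(\E|x\T Mx|^r)^{1/r}\lesssim\sqrt{r/n}$. With the net $\mathcal{N}$ from fact (c),
\[
\big(\E\|M\|^q\big)^{1/q}\le\big(\E\|M\|^r\big)^{1/r}\le2\Big(\sum_{x\in\mathcal{N}}\E|x\T Mx|^r\Big)^{1/r}\lesssim9^{d/r}\sqrt{r/n}.
\]
The lemma follows because $d\le r$. \qed

\subsection{Proof of Lemma \ref{lem:dir}}

Write $\hat A\tilde U=\tilde U\tilde\Lambda$, where $\tilde\Lambda$ is the diagonal matrix of the top $k$ eigenvalues of $\hat A$. By \eqref{eq:G}, $\hat A\succcurlyeq(1-\eta)A$. Since $A$ has $k$ eigenvalues that are at least $1$, the min-max principle gives $\tilde\Lambda\succcurlyeq(1-\eta)I$. The matrix $T:=A^{1/2}\tilde U\tilde\Lambda\inv$ satisfies
\[
(1-\eta)\,T\T T\preccurlyeq\tilde\Lambda\inv\tilde U\T\hat A\tilde U\tilde\Lambda\inv=\tilde\Lambda\inv.
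\]
Thus $\|\tilde\Lambda\inv\|$ and $\|T\|$ are both at most $(1-\eta)\inv$.

By \eqref{eq:G}, the eigenvector equation reads $\tilde U=A\tilde U\tilde\Lambda\inv+A^{1/2}GT$. Multiply it on the left by $Q$, and use \eqref{eq:B} to write $T=UU\T T+QT=UU\T T+B^{1/2}Z\tilde\Lambda\inv$. This gives
\[
Z=BZ\,\tilde\Lambda\inv+B^{1/2}GU\,(U\T T)+B^{1/2}GB^{1/2}Z\,\tilde\Lambda\inv.
\]
In each term the rightmost factor has norm at most $(1-\eta)\inv$, and $\|B^{1/2}GB^{1/2}\|\le\eta$. Multiplying by $v\T$ and applying the triangle inequality gives \eqref{eq:key}. \qed

\section{Background Material on Orlicz Norms, Concentration, and Nets}\label{app:back}

Besides elementary linear algebra and probability, the proofs use the following three facts. Numbers refer to \citet{V18}, and $c,C$ are positive absolute constants.

\paragraph{(a) Orlicz norms} (Lemmas 2.6.8 and 2.7.6, Exercise 2.7.10, Proposition 2.6.1).
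A subgaussian variable $\zeta$ satisfies $\|\zeta-\E\zeta\|_{\psi_2}\le C\|\zeta\|_{\psi_2}$ and $\|\zeta^2-\E\zeta^2\|_{\psi_1}\le C\|\zeta\|_{\psi_2}^2$. Independent centered subgaussian variables satisfy $\|\sum_j\zeta_j\|_{\psi_2}^2\le C\sum_j\|\zeta_j\|_{\psi_2}^2$.

\paragraph{(b) Bernstein's inequality} (Corollary 2.8.3).
If $\bar\zeta$ is the average of $n$ independent centered variables with $\psi_1$ norm at most $L$, then for all $t\ge0$,
\[
\p(|\bar\zeta|\ge t)\le2\exp\big(-cn\min\{t^2/L^2,\,t/L\}\big).
\]
Integrating against $rt^{r-1}\,dt$ gives
\[
\E|\bar\zeta|^r\le2\,\Gamma\big(\tfrac r2+1\big)\Big(\frac{L^2}{cn}\Big)^{r/2}+2\,\Gamma(r+1)\Big(\frac{L}{cn}\Big)^r.
\]
Hence $(\E|\bar\zeta|^r)^{1/r}\le CL\sqrt{r/n}$ for $1\le r\le n$.

\paragraph{(c) Nets} (Corollary 4.2.13).
The unit sphere of $\R^d$ has a $\frac14$-net $\mathcal{N}$ with at most $9^d$ points. Every symmetric matrix $M$ then satisfies $\|M\|\le2\max_{x\in\mathcal{N}}|x\T Mx|$, because moving a unit vector to its nearest net point changes the quadratic form by at most $\|M\|/2$.

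\end{document}
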